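# Low-Rank Tensor Fitting at the Cost of Estimating a Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Yoshida showed that the mean squared error of the best low-rank fit to a bounded tensor can be estimated to within $\epsilon$ from a random subtensor whose size does not depend on the dimensions. Their bound on this size is exponential in $1/\epsilon$, and the true cost of the task has remained open. Here we settle it up to logarithmic factors for every fixed order and rank. We run the indirect sampling of the quantum-inspired support vector machine at many scales and splice the results into one small tensor. For order $K$ and CP rank $R$, the resulting non-adaptive algorithm reads $\tilde O(K^7R^2/\epsilon^2)$ entries. Tucker rank $R$ costs a further $\tilde O(K^4R^K/\epsilon^2)$ entries. Every algorithm needs $\Omega(1/\epsilon^2)$ entries, which is also the cost of estimating their mean. To our knowledge the bound is new even for matrices, where submatrix sampling reads $R^2/\epsilon^4$ entries. We also show that, for fixed order, the Hayashi–Yoshida estimator needs side length $\Theta(R/\epsilon^2)$.

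## I. INTRODUCTION

Low-rank models are used throughout machine learning, and the first question about such a model is how well it can fit the data. In 2004, Frieze, Kannan and Vempala [1] showed that for a matrix this can be answered from a sample of rows and columns whose size is independent of the dimensions. Their method later became the basis of Tang's quantum-inspired algorithms [2].

In 2017, Hayashi and Yoshida [3] posed the question for tensors with bounded entries, with rank selection as the application. They sample $q$ indices in each mode and report the Tucker fitting error of the resulting subtensor. Their guarantee requires $q$ to be exponential in a power of $1/\epsilon$, and its error term grows with the entries of the optimal decompositions. How many entries does the task really need?

Several neighbouring problems are better understood. Tensor approximations can be computed from sampled fibres or sketches [4], [5], but these works do not aim to minimize the number of entries read. The normalized eigenvalues of a bounded matrix can be estimated to within $\epsilon$ from $\tilde O(\epsilon^{-4})$ entries [6], [7], and a sharp length-squared analogue appeared recently [8]. For the fitting error this gives only $\epsilon^{-4}$, even at rank one. Bilinear sketches for the relative residual of a matrix have size $\Theta(R^2/\epsilon^4)$ [9]. For dense constraint satisfaction, the optimal side length $\epsilon^{-2}$ was obtained in 2026 [10], [11]. No bound on side length alone can answer our question, since a full subtensor must have $\Omega(\epsilon^{-2K})$ entries (Section VI).

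We show that $\tilde\Theta(\epsilon^{-2})$ entries are necessary and sufficient for every fixed order and rank. Our starting point is the *indirect sampling* of Ding, Bao and Huang [12]. To work with a Gram matrix that is too large to form, they sample the columns and then the rows of its factor. They keep the resulting basis only through query access, and they estimate inner products with it by further sampling. We treat the Gram matrix of each unfolding of a tensor in the same way.

One round of this procedure is too expensive. It uses about $1/\epsilon$ basis vectors and about $1/\epsilon^2$ samples of each. We therefore order the basis so that late vectors carry little weight, and sample them less often. This creates a new difficulty: different samples orthonormalize the basis differently, and their disagreement is much larger than $\epsilon$. We show that if orthonormalization is done by Cholesky factorization, the disagreement is triangular, and its effect on the fitting error is small.

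Several ingredients are borrowed. The spectral bound for sampled fibres is the ridge Nyström argument [13]. The allocation of samples follows multilevel Monte Carlo [14]. Staircase patterns of observations appear in regression with missing data [15] and in rank testing [16]. Bakshi and Tang [17] obtained an $\epsilon^{-2}$ dependence for applying low-degree matrix polynomials to a vector. The fitting error is not a smooth function of the data, and our argument is different.

## II. PRELIMINARY

### A. Notations

All spaces are real and finite-dimensional. The input is a tensor $T\in[-1,1]^{n_1\times\dots\times n_K}$ with $K\ge2$. Index sets carry the uniform probability measure, so $\|T\|^2\le1$ is the mean squared entry. Coefficient spaces $\mathbb R^D$ carry the standard inner product.

| Symbol | Meaning |
|---|---|
| $H_k$ | functions on $[n_k]$, with $\langle f,g\rangle=\mathbb E_i f(i)g(i)$ |
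| $H_{-k}$ | tensor product of the spaces of the other modes |
| $X_{(k)}$ | mode-$k$ unfolding of $X$, a map $H_{-k}\to H_k$ |
| $B\times_kX$ | the linear map $B$ applied to mode $k$ of $X$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector or tensor, operator norm of a map |
| $\Vert\cdot\Vert_F$ | Frobenius norm of a map |
| $\hat{\mathbb E}$ | average over a sample |

### B. Low-rank tensor fitting

**Definition 1 (Model).** A model $\mathcal M$ with parameters $(R,s)$ assigns a nonempty closed set of tensors to every $K$-tuple of spaces, subject to three conditions.

- **(M1)** If $X\in\mathcal M$ and $B$ is linear, then $B\times_kX\in\mathcal M$.
- **(M2)** Every unfolding of every $X\in\mathcal M$ has rank at most $R$.
- **(M3)** In $(\mathbb R^D)^{\otimes K}$, the set is the closure of the image of a polynomial map of degree at most $K+1$ in at most $KRD+s$ variables.

Sums of $R$ rank-one tensors (CP rank $R$) give a model with $s=0$. Taking the closure does not change the infimum of the fitting error. Tucker rank $(R_1,\dots,R_K)$ gives $R=\max_kR_k$ and $s=\prod_kR_k$. Tensor trains of bond dimension $r$ give $R=r^2$ and $s=0$.

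Define the fitting error and a seminorm by
$$\operatorname{err}(A)=\min_{X\in\mathcal M}\|A-X\|^2,\qquad \nu(A)=\max_{X\in\mathcal M,\ \|X\|\le1}\langle A,X\rangle .$$
Since $\mathcal M$ is closed under scaling,
$$\nu(A)^2=\max_{X\in\mathcal M}\big(2\langle A,X\rangle-\|X\|^2\big)=\|A\|^2-\operatorname{err}(A).\tag{1}$$
Conditions (M1) and (M2) give, respectively,
$$\nu(B\times_kA)\le\|B\|\,\nu(A),\qquad \nu(A)\le\sqrt R\,\|A_{(k)}\|.\tag{2}$$

The first lemma explains why indirect sampling applies: $\nu$ depends on a mode only through a Gram matrix.

**Lemma 1.** Fix the spaces of all modes except $k$. There is a family $\mathcal Q$ of orthogonal projections of rank at most $R$ on $H_{-k}$ such that, for every choice of the $k$th space and every tensor $A$,
$$\nu(A)^2=\sup_{Q\in\mathcal Q}\operatorname{Tr}\big(QA_{(k)}^*A_{(k)}\big).$$

*Proof.* Let $\mathcal Q$ consist of the projections onto the row spaces of $X_{(k)}$, for $X\in\mathcal M$ with any $k$th space. Suppose $Q$ comes from $X$. Then $A_{(k)}Q=(A_{(k)}X_{(k)}^+)X_{(k)}$ is the unfolding of a member of $\mathcal M$, and its value in (1) is $\|A_{(k)}Q\|_F^2$. If $X$ lies in the same space as $A$, its own value is $2\langle A_{(k)}Q,X_{(k)}\rangle-\|X\|^2\le\|A_{(k)}Q\|_F^2$. ∎

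The second lemma says that a best fit is small wherever the data are small.

**Lemma 2.** If $X\in\mathcal M$ is a best fit to $A$ and $Q$ is an orthogonal projection on mode $k$, then $\|Q\times_kX\|\le\nu(Q\times_kA)$.

*Proof.* Put $Y=Q\times_kX$. By (M1), both $Y$ and $X+tY$ lie in $\mathcal M$ for every real $t$. Optimality gives $\langle A-X,Y\rangle=0$. Hence $\|Y\|^2=\langle Q\times_kA,Y\rangle\le\nu(Q\times_kA)\|Y\|$. ∎

### C. The sampling technique

**Definition 2 (Sampling fibres).** Fix a mode $k$. Draw independent uniform positions $J_1,J_2,\dots$ in the other modes, and put $f_j=T(\cdot,J_j)\in H_k$. The first $D$ *features* of an index $i$ are
$$\phi(i)=(f_1(i),\dots,f_D(i))\in[-1,1]^D.$$
Reading them costs $D$ entries.

**Definition 3 (Whitening).** For $\lambda>0$, let $\Lambda$ be the lower triangular Cholesky factor of $\mathbb E[\phi\phi^T]+\lambda I$. Put
$$u(i)=\Lambda^{-1}\phi(i),\qquad Ug=\mathbb E_i[u(i)g(i)].$$
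For a list $S$ of sampled indices, define $\hat\Lambda,\hat u,\hat U$ in the same way, with averages over $S$.

Since $\mathbb E[uu^T]\preceq I$, the map $U:H_k\to\mathbb R^D$ is a contraction. Likewise $\hat U$ is a contraction on functions on the list $S$. Both $\|u(i)\|^2$ and $\|\hat u(i)\|^2$ are at most $D/\lambda$.

Whitening is *nested*: adding features does not change the existing coordinates of $u$. The algorithm computes $\hat u$ on $S$. It never learns $u$.

### D. The preliminary lemmas

**Lemma 3 (from [18]).** Let $Y_1,\dots,Y_q$ be i.i.d. positive semidefinite matrices with $\operatorname{Tr}Y_j\le b$ and $\|\mathbb EY_j\|\le1$, where $b\ge1$. If $0<\delta\le1$ and $q\ge3b\delta^{-2}\ln(16b/\eta)$, then $\|\hat{\mathbb E}Y-\mathbb EY\|\le\delta$ with probability at least $1-\eta$.

This is the matrix Bernstein inequality with intrinsic dimension [18, Thm. 7.7.1]. The centred summands have norm at most $b/q$. Their variance is dominated by a matrix of norm $b/q$ and trace at most $2b\cdot b/q$. The two-sided tail is therefore at most $16b\exp(-3q\delta^2/(8b))$.

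**Lemma 4 ([19]).** Let $g(Z,\theta)$ be a polynomial of degree at most $d$ in $\theta\in\mathbb R^p$. The sets $\{Z:g(Z,\theta)>0\}$ have VC dimension at most $2p\log_2(12d)$. Hence there is an absolute constant $c_0$ with the following property. Given $m\ge c_0(p\ln(2d)+\ln(1/\eta))$ i.i.d. points, with probability at least $1-\eta$ every such set has empirical frequency within $1/4$ of its probability.

The last lemma is a known type of perturbation bound [20]. We include its short proof.

**Lemma 5.** Let $F$ be the Cholesky factor of a $D\times D$ matrix $I+\Delta$ with $\|\Delta\|\le\delta\le1/4$. If $\kappa\ge1+\lceil\log_2D\rceil$, then $\|F-I\|\le2\kappa\delta$.

*Proof.* Suppose $W$ is lower triangular and $W+W^T=Y$. Repeated bisection writes the strictly lower part of $Y$ as a sum of $\lceil\log_2D\rceil$ matrices. Each consists of blocks of $Y$ on disjoint rows and columns, so has norm at most $\|Y\|$. Thus $\|W\|\le\kappa\|Y\|$.

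Let $F_t$ be the Cholesky factor of $I+t\Delta$. Differentiating shows that $W=F_t^{-1}\dot F_t$ satisfies $W+W^T=F_t^{-1}\Delta F_t^{-T}$. Hence $\|\dot F_t\|\le\kappa\delta\sqrt{1+\delta}/(1-\delta)\le2\kappa\delta$. Integrate over $t\in[0,1]$. ∎

## III. MULTILEVEL INDIRECT SAMPLING ALGORITHM

Given $\epsilon,\eta\in(0,1/2)$, set
$$L=\lceil\log_2(4K/\epsilon)\rceil,\qquad \eta'=\frac{\eta}{3K^2(L+1)},\qquad \lambda=\big\lceil24\ln(2^{L+8}R/\eta')\big\rceil,\qquad \gamma=\frac{2^{-L}}{4(K+L+1)} .$$
For the levels $\ell=0,\dots,L$, set $D_\ell=2^{\ell+3}\lambda R$. With $\kappa=1+\lceil\log_2D_L\rceil$, set
$$\delta_\ell=\frac{\gamma2^\ell}{8K\kappa},\qquad q_\ell=\lceil D_\ell/\delta_\ell^2\rceil,\qquad t_\ell=\frac{\gamma2^{\ell/2}}4 .$$
Let $m_\ell$ be the least odd integer allowed by Lemma 4 for $p=KRD_\ell+s$, $d=2K+2$ and failure probability $\eta'$.

Let $P_\ell$ be the projection of $\mathbb R^{D_L}$ onto its first $D_\ell$ coordinates, and let $P_{-1}=0$. The projections
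$$\Pi_{\ell,k}=P_{\ell-1}^{\otimes(k-1)}\otimes(P_\ell-P_{\ell-1})\otimes P_\ell^{\otimes(K-k)}$$
are mutually orthogonal and sum to the identity. We regard smaller arrays as padded with zeros, which does not change $\nu$.

**Algorithm 1: Estimating the fitting error**

**Input:** entry access to $T$, a model $\mathcal M$, and $\epsilon,\eta$.

1. **Sample fibres.** For each mode, draw $D_L$ fibre positions as in Definition 2.
2. **Sample indices.** For each level $\ell$ and mode $k$, draw a list $S_{\ell,k}$ of $q_\ell$ independent uniform indices. Read the first $D_\ell$ features of each.
3. **Whiten.** Compute $\hat u_{\ell,k}$ on $S_{\ell,k}$.
4. **Sample entries.** For each level, draw $m_\ell$ groups of $\lceil8/t_\ell^2\rceil$ independent uniform points of $S_{\ell,1}\times\dots\times S_{\ell,K}$. Let $\bar Z_{\ell,a}$ be the average over group $a$ of
$$Z=T(i_1,\dots,i_K)\;\hat u_{\ell,1}(i_1)\otimes\dots\otimes\hat u_{\ell,K}(i_K).$$
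5. **Estimate cores.** Choose $\hat C_\ell\in(\mathbb R^{D_\ell})^{\otimes K}$ such that
$$\big|\langle\hat C_\ell,X\rangle-\operatorname{median}_a\langle\bar Z_{\ell,a},X\rangle\big|\le t_\ell\|X\|\quad\text{for all }X\in\mathcal M.$$
If there is none, take $\hat C_\ell=0$.
6. **Splice.** Put $\hat C=\sum_{\ell,k}\Pi_{\ell,k}\hat C_\ell$.
7. **Estimate the norm.** Let $\hat v$ be the mean square of $\lceil2\epsilon^{-2}\ln(2/\eta')\rceil$ independent uniform entries of $T$.

**Output:** $\hat v-\nu(\hat C)^2$.

Our main theorem is proved in Sections IV and V.

**Theorem 1.** For every model with parameters $(R,s)$ and every tensor $T$ with entries in $[-1,1]$, Algorithm 1 returns $\operatorname{err}(T)$ to within $\epsilon$ with probability at least $1-\eta$. It reads
$$O\!\left(\frac{K^7R^2+K^4s}{\epsilon^2}\,\log^7\frac{KR}{\epsilon\eta}\right)$$
entries, at positions chosen independently of $T$.

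## IV. ACCURACY

Write $U_{\ell,k}$ and $\hat U_{\ell,k}$ for the whitening maps with $D_\ell$ features. Define the exact core and the core of the level-$\ell$ subtensor by
$$C=(U_{L,1}\otimes\dots\otimes U_{L,K})\,T,\qquad \tilde C_\ell=(\hat U_{\ell,1}\otimes\dots\otimes\hat U_{\ell,K})\,T|_{S_{\ell,1}\times\dots\times S_{\ell,K}}.$$
Neither is known to the algorithm. By (1), the total error is at most $E_1+E_2+E_3$, where
$$E_1=\big|\hat v-\|T\|^2\big|,\qquad E_2=\big|\nu(T)^2-\nu(C)^2\big|,\qquad E_3=\big|\nu(C)^2-\nu(\hat C)^2\big|.$$

Hoeffding's inequality gives $E_1\le\epsilon/2$ except with probability $\eta'$. We bound the other two terms using four theorems, which are proved in Appendix A.

### A. Proof of $E_2\le\epsilon/4$

Fix a mode $k$ and a level $\ell$, and write $D=D_\ell$. Let $\Phi:\mathbb R^D\to H_k$ have columns $f_1,\dots,f_D$. Put
$$G=T_{(k)}T_{(k)}^*,\qquad \bar G=G+(\lambda/D)I,\qquad \Psi=\Phi\Phi^*+\lambda I.$$

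**Theorem 2.** Except with probability $K(L+1)\eta'$, every mode and level satisfies
$$\Psi\succeq(D/2)\,\bar G.\tag{3}$$
In that case $E_2\le\epsilon/4$, and
$$\nu\big((I-P_{\ell-1})\times_kC\big)\le2^{-\ell/2}\qquad\text{for all }\ell,k.\tag{4}$$

Thus the sampled fibres capture nearly everything that a low-rank model can use, and late coordinates carry little of it.

### B. Proof of $E_3\le\epsilon/4$

The next theorem is the main step. It compares the two cores on the cells that are new at level $\ell$. Away from these cells the discrepancy may be much larger.

**Theorem 3.** Suppose (3) holds for all modes and levels. For each $\ell$, except with probability $K^2\eta'$,
$$\nu\big(\Pi_{\ell,k}(\tilde C_\ell-C)\big)\le\tfrac12\gamma2^{\ell/2}\qquad\text{for all }k.$$

Steps 4 and 5 recover $\tilde C_\ell$ without reading the whole subtensor. They use a median-of-means estimator in the style of [21].

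**Theorem 4.** Condition on Steps 1 and 2. For each $\ell$, except with probability $\eta'$,
$$\nu(\hat C_\ell-\tilde C_\ell)\le\tfrac12\gamma2^{\ell/2}.$$

Each $\Pi_{\ell,k}$ is a product of projections on single modes, so by (2) it does not increase $\nu$. Theorems 3 and 4 therefore give
$$\nu\big(\Pi_{\ell,k}(\hat C-C)\big)\le\gamma2^{\ell/2}\qquad\text{for all }\ell,k.\tag{5}$$
These errors grow with the level, but (4) compensates for the growth.

**Theorem 5.** If (4) and (5) hold and $4K\gamma2^L\le1$, then $E_3\le4K(L+1)\gamma$.

Our choice of $\gamma$ satisfies the hypothesis and gives $E_3\le K2^{-L}\le\epsilon/4$. The total failure probability is at most
$$\eta'+(L+1)(K+K^2+1)\eta'\le\eta.$$
This proves the accuracy claim of Theorem 1.

## V. COMPLEXITY

The quantities $L,\lambda,\kappa$ are all $O(\log(KR/(\epsilon\eta)))$, and $\gamma^{-2}=O(K^4L^2/\epsilon^2)$.

### A. Sampling of fibres and indices

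Step 1 reads nothing. At level $\ell$, Step 2 reads
$$Kq_\ell D_\ell=O(KD_\ell^2/\delta_\ell^2)=O(K^3\kappa^2\lambda^2R^2/\gamma^2)$$
entries. This does not depend on $\ell$, since each level has twice as many features and half as many indices as the preceding one.

### B. Sampling of entries

At level $\ell$, Step 4 reads
$$O(m_\ell/t_\ell^2)=O\big((K\lambda R^2+s)\ln(2K)/\gamma^2\big)$$
entries. Step 7 reads $O(\lambda/\epsilon^2)$ entries. Summing over the $L+1$ levels gives the bound in Theorem 1. No position depends on a value that has been read.

### C. Calculation of the estimate

For CP, Tucker and tensor-train models, Step 5 and the evaluation of $\nu(\hat C)$ are semialgebraic problems whose size does not depend on $n_1,\dots,n_K$. The number of real arithmetic operations is therefore independent of the dimensions, although we do not claim that it is polynomial in $1/\epsilon$. For $K\ge3$, polynomial time would give a randomized fully polynomial approximation scheme for the tensor spectral norm, which is NP-hard to approximate in that sense [22].

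For matrices, the time can be made polynomial in $R$, $1/\epsilon$ and $\log(1/\eta)$. Here $\|Z\|$, $\|\mathbb EZZ^T\|$ and $\|\mathbb EZ^TZ\|$ are all at most $D_\ell/\lambda$. By the rectangular matrix Bernstein inequality [18], the plain average of $O(RD_\ell/t_\ell^2)$ copies of $Z$ is within $2t_\ell/\sqrt R$ of $\tilde C_\ell$ in operator norm, except with probability $\eta'$. By (2), this average satisfies the conclusion of Theorem 4 and can replace Steps 4 and 5. A singular value decomposition then gives $\nu(\hat C)$.

## VI. LOWER BOUNDS

We first determine the side length needed by the estimator of [3]. Let $T_S$ be the subtensor on $q$ independent uniform indices in each mode. Both theorems of this section are proved in Appendix B.

**Theorem 6.** For every model,
$$\mathbb E\,|\operatorname{err}(T_S)-\operatorname{err}(T)|\le K(1+\sqrt R)/\sqrt q .$$
For CP rank $R$ or Tucker rank $(R,\dots,R)$, there is a tensor with entries $\pm1$ such that
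$$\operatorname{err}(T)-\mathbb E\operatorname{err}(T_S)\ge\tfrac14\sqrt{R/q}\qquad\text{for all }q\ge R.$$

For fixed order, that estimator therefore needs $q=\Theta(R/\epsilon^2)$. The upper bound simply iterates the Gram matrix estimate of [1]. The next theorem shows that no estimator can use substantially fewer indices.

**Theorem 7.** There is an absolute $c>0$ with the following property. Consider CP rank $R$ or Tucker rank $(R,\dots,R)$, and any adaptive algorithm that estimates $\operatorname{err}(T)$ to within $\epsilon$ with probability $2/3$ on all tensors with entries $\pm1$. For each mode, the number of its slices that the algorithm touches in the worst case is at least

- $c/\epsilon^2$, if $\epsilon\le c$;
- $cR/(\epsilon^2\ln(2R))$, if $\epsilon\le c/\ln(2R)$.

Theorems 1 and 7 show that the query complexity is $\tilde\Theta(\epsilon^{-2})$ for fixed order and rank. Theorem 7 also shows that an algorithm reading a full subtensor of prescribed side lengths must read $\Omega(\epsilon^{-2K})$ entries.

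## VII. DISCUSSION

### A. The cause of the speedup

The fitting error is quadratic in the data. By Lemma 2, a block of the core of size $a$ meets a block of the best fit of size at most $a$. A relative error $\delta$ in that block therefore changes the answer by about $\delta a^2$.

For fixed rank, the block involving $D$ features has $a^2\approx1/D$. It tolerates $\delta\approx\epsilon D$, which requires about $D/\delta^2=1/(\epsilon^2D)$ indices. Each index costs $D$ entries, so every level costs about $\epsilon^{-2}$.

### B. Rank selection and the spectral norm

Let $\mathcal M'\subseteq\mathcal M$ be another model. Its seminorm satisfies $\nu'\le\nu$, so (4) and (5) hold for $\nu'$ as well. The bound on $E_2$ uses only (3), (M1) and (M2). One run for Tucker rank $(R,\dots,R)$ therefore estimates the errors of all smaller Tucker ranks and all CP ranks up to $R$, simultaneously.

For $R=1$, $\nu(T)$ is the normalized spectral norm $\sigma$. Running the algorithm with accuracy $\epsilon^2$, the value $\nu(\hat C)$ estimates $\sigma$ to within $\min\{\epsilon,\epsilon^2/\sigma\}$ from $\tilde O(K^7\epsilon^{-4})$ entries. The exponent $4$ is that of the matrix bound [7], and it does not grow with the order.

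### C. What remains open

We have not determined the dependence of the entry count on the rank. For matrices and CP models it lies between $R$ and $R^2$, up to logarithms and for small $\epsilon$. We do not know whether the term $R^K$ for Tucker models is necessary. The powers of $K$ and of the logarithm have not been optimized. Our proof uses bounded entries, and an extension to unbounded tensors with length-squared sampling access would need a further argument.

## VIII. CONCLUSION

For every fixed order and rank, the best low-rank fitting error of a bounded tensor can be estimated from $\tilde O(\epsilon^{-2})$ entries, and this is optimal up to logarithms. Indirect sampling avoids forming the Gram matrices of the unfoldings. Nested whitening allows samples of very different sizes to be combined, which avoids reading a full subtensor.

## APPENDIX A: PROOF OF THEOREMS IN IV

### A. Proof of Theorem 2

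Fix $k$ and $\ell$, and write $A=T_{(k)}$. The fibres satisfy $\|f_j\|\le1$ and $\mathbb E f_jf_j^*=G$. Apply Lemma 3 to $\bar G^{-1/2}f_jf_j^*\bar G^{-1/2}$ with $b=D/\lambda$, $q=D$ and accuracy $1/2$. The choice of $\lambda$ permits this with failure probability $\eta'$. We obtain $\Phi\Phi^*/D\succeq G-\bar G/2$, which is (3).

Since $U=\Lambda^{-1}\Phi^*$ and $\Lambda\Lambda^T=\Phi^*\Phi+\lambda I$,
$$U^*U=\Phi\Phi^*\Psi^{-1},\qquad I-U^*U=\lambda\Psi^{-1}.\tag{6}$$
By (3), $AA^*\preceq(2/D)\Psi$, so $\|\Psi^{-1/2}A\|^2\le2/D$. Therefore
$$0\preceq A^*(I-U_{\ell,k}^*U_{\ell,k})A\preceq\frac{2\lambda}{D_\ell}I=\frac{2^{-\ell-2}}R\,I.\tag{7}$$

Apply $U_{L,1},\dots,U_{L,K}$ to $T$ one at a time. Before step $k$, the mode-$k$ unfolding is $AV^*$ for a contraction $V$. That step lowers its Gram matrix by $VA^*(I-U_{L,k}^*U_{L,k})AV^*$. By Lemma 1 and (7), it lowers $\nu^2$ by an amount in $[0,2^{-L-2}]$. Hence $E_2\le K2^{-L-2}\le\epsilon/4$.

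For $\ell=0$, (4) says $\nu(C)\le1$, which follows from $\|C\|\le\|T\|$. For $\ell\ge1$, nestedness and (7) give
$$\|(I-P_{\ell-1})U_{L,k}A\theta\|^2=\|U_{L,k}A\theta\|^2-\|U_{\ell-1,k}A\theta\|^2\le\frac{2^{-\ell-1}}R\|\theta\|^2 .$$
Now (4) follows from (2). ∎

### B. Proof of Theorem 3

Fix $\ell$ and drop it from $D,\delta,S_k,U_k,\hat U_k$. Note that $\delta\le1/(4K)$. By the choices of $q_\ell$ and $\lambda$, Lemma 3 applies to each list $S_k$ with $b=2D/\lambda$, accuracy $\delta/2$ and failure probability $\eta'$. We use it $K(K+1)/2\le K^2$ times.

Let $T^{(j)}$ be $T$ with its first $j$ modes restricted to $S_1,\dots,S_j$. Its entries lie in $[-1,1]$.

**Step 1: the fibres remain good after other modes are sampled.** Fix $k$. For $j<k$, let $G^{(j)}$ be the average of $ff^*$ over the mode-$k$ fibres $f$ of $T^{(j)}$. Thus $G^{(0)}=G$.

Condition on $S_1,\dots,S_{j-1}$. Then $G^{(j)}$ is an average over $i\in S_j$ of independent positive semidefinite operators $Y(i)$, each with trace at most $1$ and mean $G^{(j-1)}$. If $G^{(j-1)}\preceq2\bar G$, Lemma 3 applied to $\frac12\bar G^{-1/2}Y(i)\bar G^{-1/2}$ gives
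$$G^{(j)}\preceq G^{(j-1)}+\delta\bar G.$$
Since $K\delta\le1$, induction gives $G^{(k-1)}\preceq2\bar G$. Write $A=T^{(k-1)}_{(k)}$, so that $AA^*=G^{(k-1)}$. By (3),
$$\|\Psi^{-1/2}A\|\le2/\sqrt D.\tag{8}$$

**Step 2: sampling one mode.** Condition on $S_1,\dots,S_{k-1}$, and write $U=U_k$. Put $B=(I-U^*U)A$ and $\rho=2\sqrt{\lambda/D}$. By (6) and (8),
$$\|B\|=\lambda\|\Psi^{-1}A\|\le\rho.$$
Define the rows $\beta(i)$ of $B$ by $(B\theta)(i)=\langle\beta(i),\theta\rangle$. Then
$$(A\theta)(i)=\langle u(i),UA\theta\rangle+\langle\beta(i),\theta\rangle.\tag{9}$$

These rows are bounded. The left side of (9) has absolute value at most $\|\theta\|$. By (6), the first term on the right equals $\langle\phi(i),\Phi^*\Psi^{-1}A\theta\rangle$. Its absolute value is at most $2\|\theta\|$, because $\|\phi(i)\|\le\sqrt D$, $\|\Phi^*\Psi^{-1/2}\|\le1$ and (8) holds. Hence $\|\beta(i)\|\le3$.

The vector $z(i)=(u(i),\beta(i)/\rho)$ therefore satisfies $\|z(i)\|^2\le4D/\lambda$ and $\|\mathbb Ezz^*\|\le2$. Apply Lemma 3 to $zz^*/2$ and the list $S_k$. It gives $\|\Delta\|\le\delta$ and $\|\Gamma_k\|\le\delta\rho$, where
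$$\Delta=(\hat{\mathbb E}-\mathbb E)\,uu^T,\qquad \Gamma_k=(\hat{\mathbb E}-\mathbb E)\,u\beta^*.$$

The matrix $F_k=\Lambda^{-1}\hat\Lambda$ is lower triangular with positive diagonal. It satisfies $F_kF_k^T=I+\Delta$ and $\hat u=F_k^{-1}u$. By (9),
$$\hat{\mathbb E}[u\cdot(A\theta)]=(I+\Delta)UA\theta+\Gamma_k\theta.$$
Multiplying by $F_k^{-1}$ gives the identity
$$\hat U_k\,(A\theta)|_{S_k}=F_k^TU_kA\theta+F_k^{-1}\Gamma_k\theta.\tag{10}$$

**Step 3: sampling all modes.** Let
$$C^{(k)}=(\hat U_1\otimes\dots\otimes\hat U_k\otimes U_{k+1}\otimes\dots\otimes U_K)\,T^{(k)}.$$
Then $C^{(0)}=P_\ell^{\otimes K}C$ by nestedness, and $C^{(K)}=\tilde C_\ell$. The maps on the modes other than $k$ are contractions, so (10) gives
$$C^{(k)}=F_k^T\times_kC^{(k-1)}+W_k,\qquad \|(W_k)_{(k)}\|\le\|F_k^{-1}\|\,\delta\rho .$$

We have $\|F_j\|\le\sqrt{1+\delta}$ and $\|F_j^{-1}\|\le1/\sqrt{1-\delta}$. So any product of at most $K$ factors $\|F_j\|$ and at most one factor $\|F_j^{-1}\|$ is at most $3/2$. Also $\sqrt R\rho=2^{-(\ell+1)/2}$. Put $\mathbf F=F_1^T\otimes\dots\otimes F_K^T$. Iterating and using (2), we obtain
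$$\tilde C_\ell=\mathbf FC^{(0)}+W,\qquad \nu(W)\le\tfrac32K\delta\,2^{-\ell/2}.\tag{11}$$
Lemma 5 gives $\|F_j-I\|\le2\kappa\delta$. Telescoping over the modes then shows that every tensor $Y$ satisfies
$$\nu((\mathbf F-I)Y)\le3K\kappa\delta\,\nu(Y).\tag{12}$$

**Step 4: triangularity.** Let $Q$ apply $I-P_{\ell-1}$ to mode $k$. Since $F_k^T$ is upper triangular, $(I-P_{\ell-1})F_k^TP_{\ell-1}=0$. Hence
$$Q(\mathbf F-I)=Q(\mathbf F-I)Q.$$
Also $\Pi_{\ell,k}=\Pi_{\ell,k}Q$ and $\Pi_{\ell,k}C=\Pi_{\ell,k}C^{(0)}$. By (4), $\nu(QC^{(0)})\le2^{-\ell/2}$. Combining these facts with (11) and (12), and using $\kappa\ge2$,
$$\nu\big(\Pi_{\ell,k}(\tilde C_\ell-C)\big)\le\big(3K\kappa\delta+\tfrac32K\delta\big)2^{-\ell/2}\le4K\kappa\delta\,2^{-\ell/2}=\tfrac12\gamma2^{\ell/2}.\qquad∎$$

### C. Proof of Theorem 4

Given the lists, $\mathbb EZ=\tilde C_\ell$. Since $|T|\le1$ and the $K$ indices are independent,
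$$\mathbb E\langle Z,X\rangle^2\le\Big\langle X,\Big(\bigotimes_k\hat{\mathbb E}[\hat u_{\ell,k}\hat u_{\ell,k}^T]\Big)X\Big\rangle\le\|X\|^2.$$
Call group $a$ *bad* for $X$ if
$$\langle\bar Z_{\ell,a}-\tilde C_\ell,X\rangle^2>t_\ell^2\|X\|^2.$$
By Chebyshev's inequality this has probability at most $1/8$.

In the parameters of (M3), badness is a polynomial inequality of degree at most $2K+2$. By Lemma 4, except with probability $\eta'$, at most $3/8$ of the groups are bad for each $X$ in the image of the parametrization. On that event,
$$\big|\operatorname{median}_a\langle\bar Z_{\ell,a},X\rangle-\langle\tilde C_\ell,X\rangle\big|\le t_\ell\|X\|,$$
and continuity extends this to all of $\mathcal M$. So $\tilde C_\ell$ is a valid choice in Step 5. Any valid choice is within $2t_\ell=\frac12\gamma2^{\ell/2}$ of it in the seminorm $\nu$. ∎

### D. Proof of Theorem 5

Summing (5) gives
$$\nu(\hat C-C)\le4K\gamma2^{L/2}\le2^{-L/2}.$$
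With (4), it follows that both $A=C$ and $A=\hat C$ satisfy $\nu((I-P_{\ell-1})\times_kA)\le2\cdot2^{-\ell/2}$.

Let $A$ be either of these tensors and let $A'$ be the other. Let $X$ be a best fit to $A$. Each $\Pi_{\ell,k}X$ lies in $\mathcal M$ by (M1), and Lemma 2 gives
$$\|\Pi_{\ell,k}X\|\le\|(I-P_{\ell-1})\times_kX\|\le2\cdot2^{-\ell/2}.$$
Using $X$ as a candidate for $A'$ in (1), and then applying (5),
$$\nu(A)^2-\nu(A')^2\le2\langle A-A',X\rangle=2\sum_{\ell,k}\big\langle\Pi_{\ell,k}(A-A'),\Pi_{\ell,k}X\big\rangle\le4K(L+1)\gamma.\qquad∎$$

## APPENDIX B: PROOF OF THEOREMS IN VI

Both lower bounds use the same construction. Let $n_2\ge2R$ be a power of two, and let $h_1,\dots,h_{2R}$ be distinct Walsh functions on $[n_2]$. Give each index $i_1$ a type $\tau(i_1)\in[2R]$, and put
$$T(i_1,\dots,i_K)=h_{\tau(i_1)}(i_2).$$
Then $\|T\|=1$, and the squared singular values of $T_{(1)}$ are the frequencies of the types.

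Keeping the $R$ most frequent types gives a tensor in both models. By (M2) and the Eckart–Young theorem, nothing in either model fits better. Thus $\nu(T)^2$ is the sum of the $R$ largest frequencies.

### A. Proof of Theorem 6

Sample one mode at a time. The current Gram matrix $A_{(k)}^*A_{(k)}$ is the mean of $y_iy_i^*$ over the slices $y_i$, and $\|y_i\|\le1$. Sampling mode $k$ replaces it by an average of $q$ independent terms. The expected Frobenius norm of the change is at most $q^{-1/2}$, and so is the expected absolute change in the trace. Each projection in Lemma 1 has Frobenius norm at most $\sqrt R$. By (1), each mode therefore changes the error by at most $(1+\sqrt R)/\sqrt q$ in expectation.

For the lower bound, take all types equally frequent, so that $\nu(T)^2=1/2$. After mode 1 is sampled, with empirical frequencies $\hat p$,
$$\nu^2\ge\sum_{r=1}^R\max\{\hat p_{2r-1},\hat p_{2r}\}=\frac12+\frac12\sum_{r=1}^R|\hat p_{2r-1}-\hat p_{2r}| .$$
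The variable $q(\hat p_{2r-1}-\hat p_{2r})$ has second moment $\mu=q/R\ge1$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. By Hölder's inequality its mean absolute value is at least $\sqrt\mu/2$. Hence
$$\mathbb E\nu^2\ge\tfrac12+\tfrac14\sqrt{R/q}.$$
By Lemma 1, $\nu^2$ is convex in each Gram matrix, so sampling the remaining modes cannot lower its expectation. Finally, $\|T_S\|=1$. ∎

### B. Proof of Theorem 7

By symmetry it suffices to treat mode 1. For $x\in[-1,1]^R$ and $0<\alpha\le1$, draw the types independently from
$$p_{2r-1}=\frac{1+\alpha x_r}{2R},\qquad p_{2r}=\frac{1-\alpha x_r}{2R}.$$
For large $n_1$, with probability at least $0.99$, $\operatorname{err}(T)$ is within $\epsilon$ of
$$e(x)=\frac12-\frac{\alpha}{2R}\sum_r|x_r| .$$
Reveal the type of each slice when it is first touched. An algorithm that touches at most $N$ slices can then be simulated from $N$ independent samples of $p$.

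We construct two priors on $x$ with the following properties:

- the means of $e(x)$ under the two priors differ by at least $8\epsilon$;
- under each prior, $e(x)$ is within $\epsilon$ of its mean with probability at least $0.99$;
- the two laws of the $N$ samples are within $0.1$ in total variation.

The algorithm would distinguish the priors with probability at least $2/3-0.02$, whereas the third property allows at most $0.55$. This is a contradiction.

For the first bound, take $x=0$ and $x=(1,\dots,1)$, with $\alpha=16\epsilon$. The relative entropy per sample is at most $\alpha^2$. By Pinsker's inequality, the three properties hold whenever $N\le0.02/\alpha^2$.

For the second bound we may assume that $R$ exceeds an absolute constant, since otherwise the first bound suffices. We use the standard moment-matching method. There is an absolute $c_1>0$ such that, for every $J\ge1$, two probability measures on $[-1,1]$ have the same first $J$ moments while their means of $|x|$ differ by at least $c_1/J$ [23].

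Take $J=\lceil2\log_2(10R)\rceil$ and $\alpha=16\epsilon J/c_1$. Draw the $x_r$ independently from one of the two measures. The first property is immediate. The second follows from Chebyshev's inequality, since the standard deviation of $e(x)$ is $O(\epsilon J/\sqrt R)$.

Each sample consists of a uniform pair $r$ and a sign of mean $\alpha x_r$. Condition on the pairs, and suppose that pair $r$ occurs $n$ times. Its signs $\xi_1,\dots,\xi_n$ have density $\mathbb E\prod_a(1+\alpha x_r\xi_a)$ with respect to uniform signs. The Walsh coefficients of the two densities agree up to degree $J$, and in degree $j$ they differ by at most $2\alpha^j$. By Parseval's identity, their total variation distance is at most
$$\Big(\sum_{j>J}\binom nj\alpha^{2j}\Big)^{1/2}.$$

Now $\mathbb E\binom nj\le(N/R)^j/j!$. Suppose $N\alpha^2/R\le J/8$. Summing over the pairs and applying Jensen's inequality bounds the total distance by
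$$R\Big(\sum_{j>J}\frac{(J/8)^j}{j!}\Big)^{1/2}\le R\,2^{-J/2}\le0.1 .$$
Hence $N>RJ/(8\alpha^2)=\Omega(R/(\epsilon^2\ln(2R)))$. ∎
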